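# Stochastic impulse control with random observation and execution delay: a sharp condition for threshold optimality under gamma delays and constant outflow

Claude

*Autonomous unpublished manuscript*

Short title: Threshold optimality under execution delay

**Abstract**

A storage drains toward depletion, is observed at exponentially spaced times, and can be refilled after a random delay. For a single flow regime with constant speed and exponential delay, Yoshioka and Yaegashi verified that a threshold control minimizes the discounted cost, provided that a smooth-pasting system is uniquely solvable. We remove this proviso. In a single regime, a threshold control (possibly "never replenish") is optimal for all costs if the delay has a Pólya frequency density of order three and the speed is one-sided Lipschitz with constant at most the discount rate. For constant speed we settle the gamma family. With delay shape $\kappa$, delay rate $\mu$ and observation intensity $\lambda$, threshold controls are optimal for all speeds, discount rates and costs if and only if either $\kappa=1$, or $\kappa>1$ and $(2-\kappa)\lambda\le2\mu$. For the original exponential model we determine exactly when the smooth-pasting system is solvable, and prove that the threshold is non-decreasing in the mean delay. With regime switching and an arbitrary delay law, we prove threshold optimality under an explicit bound on the proportional cost.

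**Keywords**

Stochastic impulse control; Random observation; Execution delay; Threshold control; Total positivity

## 1. Introduction

This paper asks when it is optimal to refill a storage exactly at those observations where its level is found below a threshold. We first recall the background and then describe our results.

Control and stopping at Poisson times were studied by Wang [2] and by Dupuis and Wang [3]. Impulse control with execution delay has been treated through iterated stopping problems [4] and viscosity solutions [5]. Recent work establishes optimal strategies for general processes with a fixed delay [6] and allows the controller to influence a random delay [7].

Yoshioka and Yaegashi [1] combined random observation and random delay in a model of sediment replenishment below a dam. Their main result, Proposition 1 of [1], verifies a threshold control for one regime, a constant speed and an exponential delay. It assumes that two smooth-pasting equations have a unique solution with an interior threshold. That assumption is supported by a formal argument for small costs, delay and discount rate. Their concluding section names gamma delays, and a proof of the numerically observed dependence on the delay, as open issues.

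The closest related results concern models without delay. The constant-speed problem in [8] and the problem with uniform jumps in [9] are also verified under solvability assumptions. An ergodic problem driven by a stable process is solved in [10]. We know of no earlier threshold theorem for this model with a non-exponential delay.

Our contributions are as follows.

- **Proposition 1** gives single-regime threshold optimality without any solvability or smallness assumption. It covers every non-decreasing speed with finite depletion time, and a class of delays containing the constant, exponential and Erlang laws.
- **Proposition 2**, the main result, gives a necessary and sufficient condition for gamma delays with one regime and constant speed. In particular, the conclusion of [1] can fail even when the delay density is log-concave.
- **Proposition 3** shows that the hypothesis of [1] is equivalent to an explicit double inequality for the fixed cost.
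- **Proposition 4** proves, in the setting of Proposition 1, that the threshold is monotone in the observation intensity and in the rate of each exponential stage of the delay.
- **Proposition 5** treats regime switching with any delay law when the proportional cost is below an explicit bound.

Several of our tools are classical. Absorbing the delay into the reward of a stopping problem follows the idea of [4]. We use the variation diminishing property of totally positive kernels [11], and Pólya densities have long served to obtain the structure of inventory policies [12]. Dependence on the lead time has been analyzed for other inventory models, for example in [13].

Section 2 presents the model and Section 3 the results. Section 4 applies them to the test problem of [1], and Section 5 concludes. The proofs are in the **Appendices**.

## 2. Mathematical model

### 2.1 Dynamics without interventions

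The storage $X$ takes values in $D=[0,1]$. The flow regime $\alpha$ is an irreducible continuous-time Markov chain on a finite set $M$. Put $Z=(\alpha,X)$ and let $\chi$ denote an indicator. Without interventions, $\mathrm dX_t=-S(\alpha_{t-},X_t)\,\mathrm dt$ with $S(\cdot,0)=0$.

In Sections 3.1–3.3 there is a **single regime**, which we drop from the notation. The speed is bounded and positive on $(0,1]$. With $\delta>0$ the discount rate, we assume

$$x\mapsto S(x)+\delta x\ \text{ is non-decreasing},\qquad T:=\int_0^1\frac{\mathrm dx}{S(x)}<\infty. \tag{1}$$

The first condition is the one-sided Lipschitz condition of [1] with constant $\delta$. Let $\xi(t)$ be the storage at age $t$, that is, $t$ time units after it was full. Thus $\int_{\xi(t)}^1\mathrm dx/S(x)=t$ for $t\le T$, and $\xi(t)=0$ for $t\ge T$. **Constant speed** means $S(x)=S\chi_{\{x>0\}}$, in which case (1) holds with $T=1/S$.

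In Section 3.4 there are several regimes and $S(i,x)=S_i\chi_{\{x>0\}}$ with $S_i\ge0$. Then $X_t=(X_0-\int_0^tS_{\alpha_s}\mathrm ds)^+$.

### 2.2 Dynamics with interventions

At the $k$th observation time $\tau_k$, the decision-maker sees $Z_{\tau_k}$ and either orders ($\theta_k=1$) or does not ($\theta_k=0$). An order resets $X$ to 1 at time $\tau_k+\omega_k$. With $\Delta_k=\theta_k\omega_k$ and $\tau_0=\Delta_0=0$, the next observation occurs at $\tau_{k+1}=\tau_k+\Delta_k+\sigma_{k+1}$.

The waiting times $\sigma_k$ are exponential with rate $\lambda>0$. The delays $\omega_k$ have a common law on $[0,\infty)$. All these variables and $\alpha$ are independent. We write $\sigma,\omega$ for independent generic copies and put $\ell=\sigma+\omega$. A control $\theta=(\theta_k)_{k\ge1}$ is admissible if each $\theta_k$ is determined by the information collected up to $\tau_k$.

In a single regime, a **threshold control** either never orders, or orders exactly when $X_{\tau_k}\le\bar x$ for a fixed $\bar x\in[0,1]$.

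### 2.3 Performance index and value function

Given a proportional cost $c>0$ and a fixed cost $d>0$, set

$$\phi(z,\theta)=\mathbb E^z\Big[\int_0^\infty e^{-\delta s}\chi_{\{X_s=0\}}\mathrm ds+\sum_{k\ge1}\theta_ke^{-\delta(\tau_k+\omega_k)}\big(c(1-X_{\tau_k+\omega_k})+d\big)\Big], \tag{2}$$

where $X_{\tau_k+\omega_k}$ is the level just before the refill. The value function is $\Phi(z)=\inf_\theta\phi(z,\theta)$. A control is optimal if it attains $\Phi$ at every $z$.

Every order pays $d$, as in equation (13) of [1]. In a single regime the refilled amount is a.s. positive, so (2) coincides with the performance index of [1].

### 2.4 HJBE

For a bounded Borel function $\Psi$, define along the uncontrolled dynamics

$$\hat\Psi(z)=\mathbb E^z\Big[\int_0^\omega e^{-\delta s}\chi_{\{X_s=0\}}\mathrm ds+e^{-\delta\omega}\big(c(1-X_\omega)+d+\Psi(\alpha_\omega,1)\big)\Big].$$

We use the Hamilton–Jacobi–Bellman equation (HJBE) of [1] in integral form, which requires no smoothness:

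$$\Psi(z)=\mathbb E^z\Big[\int_0^\sigma e^{-\delta s}\chi_{\{X_s=0\}}\mathrm ds+e^{-\delta\sigma}\min\{\Psi,\hat\Psi\}(Z_\sigma)\Big]. \tag{3}$$

A standard argument (Lemma 1) shows that $\Phi$ is its only bounded solution, and that it is optimal to order on $\{\Phi\ge\hat\Phi\}$. The question is the shape of this set.

## 3. Mathematical analysis

### 3.1 Optimal control in a single regime

A density $p$ on $\mathbb R$ is a Pólya frequency density of order three ($\mathrm{PF}_3$) if $\det[p(s_j-t_i)]_{i,j\le n}\ge0$ for $n\le3$ and all increasing $(s_j)$ and $(t_i)$. Exponential densities have this property [11]. So do gamma densities of shape at least 2, by Karlin's theorem that $(se^{-s})^a\chi_{\{s>0\}}$ has non-negative minors up to order $n$ whenever $a\ge n-2$ ([11, Chapter 4, §4]; see also [14, Theorem 1.2]).

We call the delay **regular** if it is the sum of a non-negative constant and finitely many (possibly no) independent non-negative variables with $\mathrm{PF}_3$ densities. Set

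$$d_0=\frac{1-e^{-\delta T}}{\delta}-c,\qquad \rho=\mathbb Ee^{-\delta\ell},\qquad B(t)=1-\rho e^{-\delta t},$$

$$J(t)=\frac1{B(t)}\mathbb E\Big[\int_0^{t+\ell}e^{-\delta s}\chi_{\{s\ge T\}}\mathrm ds+e^{-\delta(t+\ell)}\big(c(1-\xi(t+\ell))+d\big)\Big],\quad t\ge0. \tag{4}$$

***Proposition 1***

*Consider a single regime satisfying (1), with arbitrary $\lambda,c,d>0$.*

*(a) If $d\ge d_0$, then never ordering is optimal, for every delay law.*

*(b) If $d<d_0$ and the delay is regular, then $J$ has a smallest minimizer $\bar t$, which lies in $[0,T)$, and $\Phi(1)=J(\bar t)$. With $\bar x=\xi(\bar t)$ we have $\{\Phi\ge\hat\Phi\}=[0,\bar x]$, and the control with threshold $\bar x$ is optimal.*

### 3.2 Optimal control under gamma delays

Let the delay have the gamma density proportional to $s^{\kappa-1}e^{-\mu s}$. Proposition 1 covers $\kappa=1$ and $\kappa\ge2$. The other gamma densities are not $\mathrm{PF}_3$ (see [14, Theorem 1.7] for $1<\kappa<2$), and they require a different argument.

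***Proposition 2***

*Consider a single regime with constant speed, and fix $\kappa,\mu,\lambda>0$. An optimal threshold control exists for every choice of $S,\delta,c,d>0$ if and only if*

$$\kappa=1,\qquad\text{or}\qquad \kappa>1\ \text{ and }\ (2-\kappa)\lambda\le2\mu. \tag{5}$$

*If (5) fails, there are $S,\delta,c,d>0$ for which every threshold control is strictly suboptimal at every initial state. Whenever no threshold control is optimal, it is optimal to order exactly on a set*

$$[0,x_1]\cup[x_2,1],\qquad 0<x_1<x_2<1. \tag{6}$$

Under (6), an order is placed when the storage is low or almost full, but not in between. Informally, an order at a nearly full storage costs little if it arrives early and is valuable if it arrives late. At an intermediate level, an early arrival is more expensive.

The exponential law is an exceptional point of (5). It admits every $\lambda$, whereas the admissible range tends to $\lambda\le2\mu$ as $\kappa\downarrow1$ and is empty for $\kappa<1$.

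### 3.3 Exact threshold and its dependence on the delay

Take a constant speed and an exponential delay of rate $\mu$, as in [1]. Let $Q(y)=\Pr(\ell>y)$, which equals $(\mu e^{-\lambda y}-\lambda e^{-\mu y})/(\mu-\lambda)$ if $\mu\ne\lambda$. Let $P$ be the same function with $(\lambda,\mu)$ replaced by $(\lambda+\delta,\mu+\delta)$. For $0\le y\le T$ put

$$H(y)=\frac{P(y)-e^{-\delta T}Q(y)+cS(1-P(y))B(T-y)}{\delta}-cS\Big(T-y+\int_0^yP(s)\,\mathrm ds\Big). \tag{7}$$

This elementary function does not involve $d$, and $H(0)=d_0$.

***Proposition 3***

*Consider a single regime with constant speed and exponential delay. If $H(T)<d<d_0$, then $\bar x$ is the unique root of $H(\bar x/S)=d$ in $(0,1)$. If $d\le H(T)$, then $d<d_0$ and $\bar x=1$. The smooth-pasting system (24) of [1] has a solution in $\mathbb R\times(0,1)$ if and only if $H(T)<d<d_0$, and the solution is then unique.*

***Proposition 4***

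*Under the assumptions of Proposition 1(b), $\bar x$ is non-increasing in $\lambda$ and in the rate of each exponential summand of the regular delay. In particular, for exponential delays, and for Erlang delays of fixed shape, $\bar x$ is non-decreasing in the mean delay.*

### 3.4 The model with regime switching

Let $S_{\max}=\max_iS_i>0$, $\zeta_x=\inf\{t:\int_0^tS_{\alpha_s}\mathrm ds\ge x\}$, and $q=\min_i\mathbb E^ie^{-(\lambda+\delta)\zeta_1}>0$.

***Proposition 5***

*Let $S(i,x)=S_i\chi_{\{x>0\}}$ and assume*

$$cS_{\max}(\delta+\lambda q)\le(\delta+\lambda)q. \tag{8}$$

*For every delay law and every $d>0$, the function $\Phi-\hat\Phi$ is non-increasing in $x$. Hence there is an optimal control whose ordering set in each regime is empty or an interval containing 0.*

We claim only that (8) is sufficient.

## 4. Application

The test problem of [1] has $\lambda=1/7$, $\mu=1$, $S=0.07$, $c=0.3$, $d=0.2$ and $\delta=0.1$. The rounded values below are illustrations and are not used in any proof.

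Formula (7) gives $H(T)\approx0.028$ and $d_0\approx7.30$. Ordering at every observation is therefore optimal for $d$ below about $0.028$, and never ordering is optimal for $d$ above about $7.30$. Neither range is covered by Proposition 1 of [1]. At the threshold $0.807182$ computed in [1], we find $H(0.807182/S)\approx0.200$, in agreement with Proposition 3.

Condition (5) holds whenever $\kappa\ge1$ and the mean delay $\kappa/\mu$ is at most $2/\lambda$. With one regime, constant speed and weekly observations on average, any such gamma delay with mean at most two weeks admits an optimal threshold control, whatever the costs.

For the particular costs above, $q\approx0.031$ and the two sides of (8) are about $0.0022$ and $0.0076$. In this example the threshold structure persists for every delay law.

## 5. Conclusions

For a single regime satisfying (1) and a regular delay, we proved threshold optimality without a smooth-pasting hypothesis. For gamma delays and constant speed, we found the exact range of shapes and observation intensities in which it holds for all remaining parameters. The exponential model was reduced to one explicit scalar equation, and its threshold was shown to be monotone in the delay rate.

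Our counterexamples arise near limiting parameter values, and we have not estimated the loss from using a threshold control there. The dependence on the delay under regime switching also remains open.

## Appendices

### Appendix A: Preliminary results and proof of Proposition 1

***Lemma 1***

*The value function is the unique bounded Borel solution of (3). Every admissible control satisfies*

$$\phi(z,\theta)-\Phi(z)=\mathbb E^z\sum_{k\ge1}e^{-\delta\tau_k}\Big[\theta_k(\hat\Phi-\Phi)^++(1-\theta_k)(\Phi-\hat\Phi)^+\Big](Z_{\tau_k}). \tag{9}$$

**(Proof of Lemma 1)**

The right-hand side of (3) is a contraction in the supremum norm with modulus $\lambda/(\lambda+\delta)$. Let $\Psi$ be its fixed point. Let $Y_k$ be the discounted cost paid up to and including time $\tau_k+\Delta_k$, plus $e^{-\delta(\tau_k+\Delta_k)}\Psi(Z_{(\tau_k+\Delta_k)+})$. The Markov property and (3) give

$$\mathbb E[Y_k-Y_{k-1}]=\mathbb E\,e^{-\delta\tau_k}\big[\theta_k\hat\Psi+(1-\theta_k)\Psi-\min\{\Psi,\hat\Psi\}\big](Z_{\tau_k}).$$

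Since $Y_0=\Psi(z)$ and $\tau_k\to\infty$, summation yields (9) with $\Psi$ in place of $\Phi$. The sum is non-negative, and it vanishes for the control that orders on $\{\Psi\ge\hat\Psi\}$. Hence $\Psi=\Phi$. □

**Reduction to the age variable.** Consider a single regime. Put $n(t)=e^{-\delta\max\{t,T\}}/\delta$, so that $n(0)$ is the cost of never ordering from $x=1$. For $v\in\mathbb R$ define

$$\gamma_v(s)=n(s)-e^{-\delta s}\big(c(1-\xi(s))+d+v\big)\quad(s\ge0),\qquad \gamma_v(s)=\gamma_v(0)\quad(s<0).$$

This function is Lipschitz. Its a.e. derivative $\psi_v$ vanishes for $s<0$ and equals $e^{-\delta s}h_v(s)$ for $s\ge0$, where

$$h_v(s)=\begin{cases}\delta(c+d+v)-c\big(S(\xi(s))+\delta\xi(s)\big)&(s<T)\\ -A_v&(s\ge T)\end{cases},\qquad A_v=1-\delta(c+d+v). \tag{10}$$

By (1), $h_v$ is non-decreasing on $[0,T)$. For $t\in\mathbb R$ set

$$\Gamma_v(t)=\mathbb E\gamma_v(t+\omega),\qquad\Lambda_v(t)=\mathbb E\gamma_v(t+\ell).$$

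Then $\Lambda_v'=\lambda(\Lambda_v-\Gamma_v)$, and both functions tend to $\gamma_v(0)$ as $t\to-\infty$. From (4),

$$\Lambda_v(t)-\gamma_v(0)-d=B(t)\big(v-J(t)\big),\qquad t\ge0. \tag{11}$$

For bounded $\Psi$ with $\Psi(1)=v$, put $W(t)=n(t)-e^{-\delta t}\Psi(\xi(t))$. Since $n(t)-e^{-\delta t}\hat\Psi(\xi(t))=\Gamma_v(t)$, equation (3) together with $\Psi(1)=v$ is equivalent to

$$W(t)=\mathbb E\max\{W,\Gamma_v\}(t+\sigma)\quad(t\ge0), \tag{12}$$

$$W(0)=\gamma_v(0)+d. \tag{13}$$

We omit $v$ when it is fixed. Equation (12) is a contraction in the norm $\sup e^{\delta t}|W(t)|$ on every half-line $[t_0,\infty)$, $t_0\ge0$. Its unique solution depends continuously on $\Gamma$ in this norm, and $e^{\delta t}W$ is constant for $t\ge T$.

Put $G=\Gamma-W$. Differentiating (12) gives $W'=-\lambda G^+$, so $W$ is non-increasing. Also $W-\Lambda=\mathbb EG^-(\cdot+\sigma)\ge0$. When (13) holds, Lemma 1 gives $v=\Phi(1)$ and $G(t)=e^{-\delta t}(\Phi-\hat\Phi)(\xi(t))$.

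We call a function *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. Two facts will be used repeatedly.

**(F1)** *If $\Lambda'\le0$ on $[t_0,\infty)$, then $W=\Lambda$ and $G=-\Lambda'/\lambda$ there.* Indeed, $\Gamma\ge\Lambda$ on this half-line, so $\Lambda$ solves (12) on it.

**(F2)** *If $G(t_0)\ge0$ and $\Gamma$ is unimodal on $[t_0,\infty)$, then $G\ge0$ on $[t_0,\infty)$.* Up to the mode, $G$ is non-decreasing. Beyond it, $\Lambda=\mathbb E\Gamma(\cdot+\sigma)$ is non-increasing and (F1) applies.

A function has *pattern* $(-,+,-)$ if it is non-negative on some interval, possibly empty, and non-positive elsewhere. Equivalently, it is never positive, negative and positive at three increasing points. By (10), $\psi_v$ has this pattern for every $v$. The next lemma is a case of the variation diminishing property [11], proved here for completeness.

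***Lemma 2***

*If $\psi$ is bounded, Borel and has pattern $(-,+,-)$, and $\omega$ is regular, then $u(t)=\mathbb E\psi(t+\omega)$ has pattern $(-,+,-)$.*

**(Proof of Lemma 2)**

Shifts preserve the pattern, so by iteration it suffices to treat one $\mathrm{PF}_3$ density $p$. Let $E_1<E_2<E_3$ be the three sign intervals of $\psi$. Suppose that $u_i=u(t_i)$ satisfy $u_1>0$, $u_2<0$, $u_3>0$ for some $t_1<t_2<t_3$.

All minors of the matrix $m_{ij}=\int_{E_j}|\psi(s)|p(s-t_i)\,\mathrm ds$ are non-negative, by multilinearity. Moreover $u_i=-m_{i1}+m_{i2}-m_{i3}$. Writing $N_{ik}=m_{i1}m_{k3}-m_{i3}m_{k1}\ge0$ for $i<k$, we get

$$0\le\det[m_{ij}]=-u_1N_{23}+u_2N_{13}-u_3N_{12}.$$

Thus all $N_{ik}$ vanish, and the first and third columns are linearly dependent. Their sum $(b_i)$ has $b_2>0$, so it is a positive multiple of one of them.

It follows that the numbers $b_im_{k2}-b_km_{i2}=b_iu_k-b_ku_i$, $i<k$, are all non-negative or all non-positive. But this number is negative for $(i,k)=(1,2)$ and positive for $(2,3)$, a contradiction. □

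**(Proof of Proposition 1)**

(a) Take $v=n(0)$. Then $\gamma(0)=-d$, and $\gamma(s)=e^{-\delta s}(d_0-d)\le0$ for $s\ge T$. By (10), $\gamma$ is first non-increasing and then non-decreasing on $[0,T]$. Hence $\gamma\le0$ and $\Gamma\le0$. So $W=0$ solves (12)–(13) and $G\le0$. By (9), never ordering is optimal.

(b) Take $v=\Phi(1)\le n(0)$. Then $A_v\ge\delta(d_0-d)>0$, so $\Lambda'<0$ and $G>0$ on $[T,\infty)$ by (F1). Define $\bar t=\min\{t\ge0:G(t)\ge0\}<T$. Since $W$ is constant on $[0,\bar t]$,

$$\Gamma(\bar t)\ge W(\bar t)=\gamma(0)+d>\gamma(0). \tag{14}$$

Up to this point the delay law is arbitrary.

The function $u(t)=\mathbb E\psi(t+\omega)$ is the a.e. derivative of $\Gamma$ on $\mathbb R$. Since $\Gamma(-\infty)=\gamma(0)$, inequality (14) shows that $u$ is positive at some point, possibly negative, to the left of $\bar t$. Also $u<0$ on $[T,\infty)$. By Lemma 2, $\Gamma$ is unimodal on $[\bar t,\infty)$. By (F2), $\{G\ge0\}=[\bar t,\infty)$, and (9) proves optimality of the threshold $\xi(\bar t)$.

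Finally, $\Lambda\le W\le W(0)$, so (11) and (13) give $J\ge v$. The identity $W-\Lambda=\mathbb EG^-(\cdot+\sigma)$ shows that equality holds at $\bar t$ and fails for $t<\bar t$. □

### Appendix B: On gamma delays

By rescaling time and costs, we may take $\mu=1$. Let $p$ and $\bar F$ be the density and tail function of $\omega$, and let $f$ be the density of $\ell$.

For constant speed, (10) gives $\psi_v=\delta cS\,\psi$, where

$$\psi(s)=e^{-\delta s}h(s),\qquad h(s)=(s-b)\chi_{\{s<T\}}-A\chi_{\{s\ge T\}}\qquad(s\ge0), \tag{15}$$

with $b=1/\delta-(d+v)/(cS)$ and $A=A_v/(\delta cS)$. We call any function (15) with $b,A\in\mathbb R$ a *profile*.

Equation (12) is positively homogeneous. In this appendix we therefore build $\gamma(s)=-\int_s^\infty\psi$ and $\Gamma,\Lambda,W,G$ from the profile itself. The function $\Gamma$ is $C^1$ because $\omega$ has a density. Define

$$I_0=\int_0^\infty\psi\bar F=\Gamma(0)-\gamma(0),\qquad I_1=\int_0^\infty\psi p=\Gamma'(0),\qquad I_2=\int_0^\infty\psi f=\Lambda'(0).$$

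These quantities are linear in $\psi$ and affine in $(b,A)$.

***Lemma 3***

*Let $\kappa>0$ and consider a profile with $A>0$.*

*(a) If $0\le t_1<t_2$ and $\Gamma'(t_1)<0<\Gamma'(t_2)$, then $\Gamma'<0$ on $[0,t_1]$.*

*(b) If $I_1=0$, then $\Gamma$ is unimodal on $[0,\infty)$. If also $I_2\le0$, then $\Lambda'\le0$ on $[0,\infty)$.*

**(Proof of Lemma 3)**

Put $m(s)=e^{-\delta s}p(s)$. The continuous function $e^{\delta t}\Gamma'(t)=\int_0^\infty h(t+s)m(s)\,\mathrm ds$ is a negative constant for $t\ge T$. For $y=T-t\in(0,T)$, its derivative in $t$ is

$$\int_0^ym-(T-b+A)m(y)=m(y)\Big[y\int_0^1w^{\kappa-1}e^{(1+\delta)y(1-w)}\mathrm dw-(T-b+A)\Big].$$

The bracket increases with $y$, so $e^{\delta t}\Gamma'(t)$ is unimodal. This proves (a), and (a) implies the first claim of (b).

For the second claim, write $\Lambda'(t)=\lambda e^{\lambda t}\int_t^\infty e^{-\lambda s}\Gamma'(s)\,\mathrm ds$. The integrand is first non-negative and then non-positive, and its total integral is at most 0. Hence every tail integral is at most 0. □

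The next lemma is the source of the constant in (5).

***Lemma 4***

*Let $1<\kappa<2$ and $\lambda\le\lambda_*:=2/(2-\kappa)$. If a profile satisfies $I_0\ge0\ge I_1$, then $\Lambda'\le0$ on $[0,\infty)$.*

**(Proof of Lemma 4)**

Put $a=\kappa-1\in(0,1)$ and $\varepsilon=1/\lambda_*=(1-a)/2$.

*Step 1: reduction to $I_0=I_1=0$.* The ratio

$$R(s)=\bar F(s)/p(s)=\int_0^\infty(1+u/s)^ae^{-u}\,\mathrm du$$

is strictly decreasing. For $u\ge0$, the ratio $p(s-u)/p(s)=e^u((1-u/s)^+)^a$ is non-decreasing in $s$. Hence so is $R_t(s)=f(s-t)/p(s)=\mathbb Ep(s-t-\sigma)/p(s)$ for each $t\ge0$.

Let $e_1=e^{-\delta s}\chi_{\{s<T\}}$ and $e_2=e^{-\delta s}\chi_{\{s\ge T\}}$. We have $I_0(e_1)/I_1(e_1)>R(T)>I_0(e_2)/I_1(e_2)$. So there is a unique profile $\psi^*$ with the same $\delta,T$ and $I_0=I_1=0$.

The difference $\eta=\psi-\psi^*=b_1e_1-b_2e_2$ satisfies $I_0(\eta)\ge0\ge I_1(\eta)$, and it contributes $\int\eta R_tp$ to $\Lambda'(t)$. There are three cases.

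- If $b_1\le0$ and $b_2<0$, then $I_0(\eta)<R(T)I_1(\eta)\le0$, which is impossible.
- If $b_1\le0\le b_2$, then $\eta\le0$ and the contribution is non-positive.
- If $b_1>0$, then $I_1(\eta)\le0$ forces $b_2>0$. The contribution is at most $R_t(T)I_1(\eta)\le0$.

We may thus assume $\psi=\psi^*$. Then $\int\psi(R-r)p=0$ for every constant $r$, so $\psi$ changes sign at least twice. By (15), $0<b<T$ and $A>0$.

By Lemma 3(b), it suffices to prove $I_2\le0$. If $t_1$ is a mode of $\Gamma$, then

$$\int_0^\infty e^{-\lambda s}\Gamma'(s)\,\mathrm ds\le e^{(\lambda_*-\lambda)t_1}\int_0^\infty e^{-\lambda_*s}\Gamma'(s)\,\mathrm ds.$$

So we may also assume $\lambda=\lambda_*$.

*Step 2: scale mixtures.* Define $\Xi(w)=\mathbb E\psi(w\omega)$ on $[0,1]$. Then $\Xi(0)=-b<0$ and $\Xi(1)=I_1=0$. If $U$ is uniform on $(0,1)$ and independent of $\omega$, then $U\omega$ has density $\int_s^\infty p(x)x^{-1}\mathrm dx=(\bar F(s)-p(s))/a$. Therefore

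$$\int_0^1\Xi(w)\,\mathrm dw=(I_0-I_1)/a=0. \tag{16}$$

Write $\omega=\omega'+\omega''$ with independent gamma variables of shapes $a$ and $1$. By the classical beta–gamma relation, $\beta=\omega'/\omega$ is independent of $\omega$ and $\Pr(\beta\le z)=z^a$ on $[0,1]$. Set $V=\varepsilon+(1-\varepsilon)\beta$, so that $V\omega=\omega'+\varepsilon\omega''$. The identity of Laplace transforms

$$\frac1{(1+z)^{\kappa}}=\frac{1-\varepsilon}{(1+z)^{\kappa}(1+\varepsilon z)}+\frac{\varepsilon}{(1+z)^{a}(1+\varepsilon z)}$$

expresses the law of $\omega$ as a mixture of those of $\ell$ and $V\omega$. It gives $0=I_1=(1-\varepsilon)I_2+\varepsilon\,\mathbb E\Xi(V)$. It remains to show that $\mathbb E\Xi(V)\ge0$.

*Step 3: the shape of $\Xi$.* We show that, for some $w_0\in(0,1)$,

$$\Xi(w)=(w-w_0)g(w)\quad\text{with } g \text{ continuous and non-increasing on }[0,1],\quad g(1)=0. \tag{17}$$

Put $\Xi_0(u)=\mathbb Eh(u\omega)$ and $u(w)=w/(1+\delta w)$. A change of variables gives $\Xi(w)=(1+\delta w)^{-\kappa}\Xi_0(u(w))$. With $C=(T-b+A)/T>0$, differentiation gives $\Xi_0'(u)=Y(T/u)$, where

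$$Y(z)=\int_0^zsp(s)\,\mathrm ds-Cz^2p(z),\qquad Y'(z)=zp(z)\big(1-C(\kappa+1-z)\big).$$

We have $Y(0)=0$ and $Y(\infty)=\kappa$, and $Y'$ can change sign only from negative to positive. Hence $\Xi_0$ is strictly increasing and concave up to some $u_1\in(0,\infty]$, and non-increasing afterwards.

By (16), $\Xi$ is positive somewhere in $(0,1)$. Since $\Xi(1)=0$, it follows that $u_1<u(1)$, that $\Xi_0$ has a zero $u_0=u(w_0)\in(0,u_1)$, and that $\Xi_0\ge0$ on $[u_0,u(1)]$.

The quotient $\Xi_0(u)/(u-u_0)$, extended continuously at $u_0$, is therefore non-negative on $[0,u(1)]$. It is non-increasing on $[0,u_1]$ by concavity, and on $[u_1,u(1)]$ because its numerator is non-increasing there. Now (17) follows from

$$g(w)=\frac{1}{(1+\delta w)^{\kappa+1}(1+\delta w_0)}\cdot\frac{\Xi_0(u(w))}{u(w)-u_0}.$$

*Step 4: comparison of $V$ with $U$.* By (16)–(17), $w_0$ is the mean of a non-increasing density on $[0,1]$, so $w_0\le1/2$. If $w_0\le\varepsilon$, then $\Xi(V)\ge0$ and we are done.

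Let $\varepsilon\le w_0\le1/2$. The function $g$ is a positive mixture of the indicators $\chi_{\{w<r\}}$, $r\in[0,1]$. In view of (16), it suffices to prove

$$\mathbb E\big[(V-w_0)\chi_{\{V<r\}}\big]\ge\int_0^r(w-w_0)\,\mathrm dw=r\Big(\frac r2-w_0\Big). \tag{18}$$

For $r\le\varepsilon$, the left side is zero and the right side is non-positive. For $r>\varepsilon$, put $z=(r-\varepsilon)/(1-\varepsilon)\in(0,1]$. The left side equals $z^a\big((\varepsilon+ar)/\kappa-w_0\big)$. Both sides are affine in $w_0$, so we check the two endpoints, using $1-\varepsilon=\kappa/2$.

For $w_0=\varepsilon$, the left side is $az^{\kappa}/2\ge az^2/2$. The right side is

$$\frac{(1-\varepsilon)^2z^2-\varepsilon^2}2\le\frac{(1-2\varepsilon)z^2}2=\frac{az^2}2.$$

For $w_0=1/2$, the two sides are $-az^a(1-r)/\kappa$ and $-r(1-r)/2$. So we need $z^a/r\le\kappa/(2a)$. The maximum of $z^a/r$ is attained at $r=\varepsilon/(1-a)=1/2$ and equals $2(a/\kappa)^a$. The required inequality is thus $(1+1/a)^{1+a}\ge4$. It is an equality at $a=1$, and the logarithm of its left side has derivative $\log(1+1/a)-1/a<0$. This proves (18). □

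The last lemma produces counterexamples.

***Lemma 5***

*Fix $\kappa,\lambda,\delta,T>0$. Suppose that the linear system $I_1=I_2=0$ for $(b,A)$ is non-singular, and that its solution has $A>0$ and $I_0>0$. Then, with $S=1/T$, there are $c,d>0$ for which every threshold control is strictly suboptimal at every initial state.*

**(Proof of Lemma 5)**

By Lemma 3(b), the solution has $\Lambda'\le0$ on $[0,\infty)$. Choose a convex neighborhood of it in the $(b,A)$-plane on which $A>0$ and $I_0>0$. We select two points of this neighborhood.

The first is obtained by increasing $A$ slightly. It has $I_1<0$ and $\Lambda'<0$ on $[0,\infty)$, so $G(0)>0$ by (F1). The second has $I_1<0<I_2$, and exists by non-singularity. For it, $G(0)\le\Gamma(0)-\Lambda(0)=-I_2/\lambda<0$.

Move along the segment from the first point to the second, and consider the first point at which $G(0)=0$. There $W(0)=\Gamma(0)>\gamma(0)$ and $G'(0)=I_1<0$, so $G(t_1)<0$ for some $t_1>0$. By continuity, a slightly earlier point satisfies

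$$A>0,\qquad W(0)>\gamma(0),\qquad G(0)>0>G(t_1). \tag{19}$$

By (F1), $G>0$ on $[T,\infty)$, so $t_1<T$. Also $b<T$, since otherwise $\psi\le0$ and (F1) would give $W(0)=\Lambda(0)\le\gamma(0)$.

We now realize this profile by a control problem. Define $c>0$, $d>0$ and $v$ by

$$cS=\frac1{1+\delta(A+T-b)},\qquad d=\delta cS\big(W(0)-\gamma(0)\big),\qquad v=cS\Big(\frac1\delta-b\Big)-d.$$

Then (10) gives $\psi_v=\delta cS\psi$. Hence $\gamma_v=\delta cS\gamma$, as both vanish at infinity, and $\delta cSW$ solves (12)–(13). By Lemma 1, $G(t)$ has the sign of $(\Phi-\hat\Phi)(\xi(t))$.

The control that never orders eventually observes the state 0, where $\Phi>\hat\Phi$. So (9) is positive for it. Any other threshold control a.s. places an order and returns to $x=1$. The age at its next observation has a positive density on $(0,\infty)$. If $\bar x<1$, it does not order at small ages, where $G>0$. If $\bar x=1$, it orders near $t_1$, where $G<0$. In both cases (9) is positive. □

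**(Proof of Proposition 2)**

*Sufficiency.* By Proposition 1, only the case $1<\kappa<2$, $\lambda\le\lambda_*$, $d<d_0$ remains. Take $v=\Phi(1)$ and $\bar t$ as in (14), and recall that $A>0$. If $\Gamma$ is unimodal on $[\bar t,\infty)$, then (F2) gives the result.

Otherwise, there are $\bar t\le t_1<t_2$ with $\Gamma'(t_1)<0<\Gamma'(t_2)$. By Lemma 3(a), $\Gamma'<0$ on $[0,t_1]$. Hence $I_1<0$, and $I_0\ge\Gamma(\bar t)-\gamma(0)>0$ by (14). Lemma 4 and (F1) give $G\ge0$ everywhere, so the threshold $\bar x=1$ is optimal.

*Necessity for $\kappa<1$.* Fix any $\lambda>0$ and take $\delta=1/T$. Put $b=Tb'$ and $A=TA'$. Then $\psi(Tr)=T\eta(r)$, where

$$\eta(r)=e^{-r}\big[(r-b')\chi_{\{r<1\}}-A'\chi_{\{r\ge1\}}\big].$$

The functions $\bar F(s)$, $p(s)/s^{\kappa-1}$ and $f(s)/s^\kappa$ are bounded and have positive limits as $s\downarrow0$. Let $T\downarrow0$. After division by positive factors, the affine functions $I_0,I_1,I_2$ of $(b',A')$ converge coefficientwise to

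$$\int_0^\infty\eta\,\mathrm dr,\qquad\int_0^\infty\eta r^{\kappa-1}\mathrm dr,\qquad\int_0^\infty\eta r^{\kappa}\mathrm dr.$$

Setting the last two equal to zero gives a non-singular system, because the ratio $r$ of their weights is below 1 on $(0,1)$ and above 1 on $(1,\infty)$. Its solution $\eta$ changes sign at least twice, so $0<b'<1$ and $A'>0$.

Let $l$ be the affine function that agrees with $r^{1-\kappa}$ at $b'$ and at 1. By strict concavity, $r^{1-\kappa}-l(r)$ has the sign of $\eta(r)$ away from these two points. Therefore

$$\int_0^\infty\eta\,\mathrm dr=\int_0^\infty\eta\, r^{\kappa-1}\big(r^{1-\kappa}-l(r)\big)\,\mathrm dr>0.$$

Lemma 5 applies for small $T$.

*Necessity for $1<\kappa<2$ and $\lambda>\lambda_*$.* First evaluate $I_0,I_1,I_2$ at $\delta=0$, and put $A'=A\bar F(T)$. The hazard rate $1/R$ increases to 1, and $\lambda>1$. By dominated convergence, as $T\to\infty$,

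$$\frac{\int_T^\infty\bar F}{\bar F(T)}\to1,\qquad\frac{\Pr(\ell>T)}{\bar F(T)}=\mathbb E\frac{\bar F(T-\sigma)}{\bar F(T)}\to\mathbb Ee^{\sigma}=\frac\lambda{\lambda-1}.$$

Hence, coefficientwise in $(b,A')$,

$$I_0\to\frac{\kappa(\kappa+1)}2-\kappa b-A',\qquad I_1\to\kappa-b-A',\qquad I_2\to\kappa+\frac1\lambda-b-\frac{\lambda A'}{\lambda-1}.$$

The limiting system $I_1=I_2=0$ is non-singular, with solution $A'=1-1/\lambda>0$ and $b=\kappa-A'$. At this solution, the limit of $I_0$ equals

$$(\kappa-1)\Big(1-\frac1\lambda-\frac\kappa2\Big),$$

which is positive because $\lambda>\lambda_*$. Fix a large $T$ and then a small $\delta>0$. By continuity of the coefficients, Lemma 5 applies.

*The form (6).* Let $\kappa>0$ and suppose that no threshold control is optimal. Then $d<d_0$, and by (F2) the function $\Gamma$ is not unimodal on $[0,\infty)$. By Lemma 3(a), there is $t_*>0$ such that $\Gamma'<0$ on $[0,t_*)$ and $\Gamma$ is unimodal on $[t_*,\infty)$.

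On $[0,t_*)$ we have $G'=\Gamma'<0$ at every zero of $G$. So $\{G\ge0\}$ meets $[0,t_*)$ in an initial interval, possibly empty. By (F2), it meets $[t_*,\infty)$ in a half-line. The set $\{G\ge0\}$ is closed and contains a neighborhood of $[T,\infty)$. If the initial interval were empty, were a single point, or joined the half-line, then (9) would make a threshold control optimal. This leaves (6). □

### Appendix C: Proofs of Propositions 3–5

**(Proof of Proposition 3)**

Let $t=T-y\in[0,T]$. Weighting the law of $\ell$ by $e^{-\delta\ell}/\rho$ gives a variable $\tilde\ell$ with tail function $P$. Put $m=\mathbb E\min\{t+\tilde\ell,T\}=T-y+\int_0^yP$. From (10) and the definition of $\gamma_v$,

$$\Lambda_v'(t)=\rho e^{-\delta t}\big[\delta(d+v)-P(y)-cS(1-P(y))+\delta cSm\big],$$

$$\Lambda_v(t)-\gamma_v(0)=(d+v)B(t)-\frac{e^{-\delta T}Q(y)-\rho e^{-\delta t}P(y)}{\delta}-\rho e^{-\delta t}cSm.$$

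Let $v(t)$ be the unique $v$ for which the first expression vanishes. Substituting it into the second gives $\tilde H(t):=H(T-t)$, with $H$ as in (7).

By (11), $\tilde H-d=B\,(v(t)-J)$. Differentiating (11) in $t$ at fixed $v$ and then setting $v=v(t)$ gives $B'(v(t)-J)=BJ'$. Differentiating $\Lambda'_{v(t)}(t)=0$ gives $\Lambda_v''(t)+B'v'(t)=0$. Consequently,

$$J'=\frac{B'}{B^2}(\tilde H-d),\qquad \tilde H'(t)=Bv'(t)=-\frac{B}{B'}\Lambda_v''(t)\Big|_{v=v(t)}. \tag{20}$$

We claim that $\tilde H'(t)>0$ whenever $t<T$ and $\tilde H(t)>0$. Fix $v=v(t)$. Then $\Gamma(t)=\Lambda(t)>\gamma(0)$ and $\Lambda''(t)=-\lambda\Gamma'(t)$, so we must show $\Gamma'(t)>0$.

Suppose $\Gamma'(t)\le0$. For an exponential delay, $\Gamma'=\mu(\Gamma-\gamma)$. Thus $\gamma(t)\ge\Gamma(t)>\gamma(0)$, and the monotonicity of $h_v$ gives $\psi_v>0$ on $[t,T)$. The function

$$e^{-\mu s}\Gamma'(s)=\mu\int_s^\infty e^{-\mu u}\psi_v(u)\,\mathrm du$$

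is then strictly decreasing on $[t,T]$. So $\Gamma'<0$ on $(t,T]$, and also beyond $T$, where $e^{\delta s}\Gamma'(s)$ is constant. This contradicts $0=\Lambda'(t)=\mathbb E\Gamma'(t+\sigma)$ and proves the claim.

Since $d>0$, the function $\tilde H-d$ has at most one zero on $[0,T]$. It is negative before such a zero and positive after it. As $\tilde H(0)=H(T)$ and $\tilde H(T)=d_0$, a zero in $(0,T)$ exists exactly when $H(T)<d<d_0$. If $d\le H(T)$, then $\tilde H>d$ on $(0,T]$. The assertions on $\bar x$ now follow from (20) and Proposition 1.

The candidate in [1] has unknowns $v=\bar\Phi(1)$ and $\bar x=\xi(t)$. Its branch below $\bar x$ solves the linear equation for ordering at every observation, which corresponds to $W=\Lambda_v$. Its branch above $\bar x$ is $ve^{\delta(1-x)/S}$, which corresponds to the constant $W=\gamma_v(0)+d$. Matching values and derivatives thus means $\Lambda_v(t)=\gamma_v(0)+d$ and $\Lambda_v'(t)=0$. Equivalently, $v=v(t)$ and $\tilde H(t)=d$. □

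**(Proof of Proposition 4)**

The variable $\ell$ is regular, so $\Lambda_v'$ has pattern $(-,+,-)$ for every $v$ by Lemma 2. Since $\Lambda_v(-\infty)=\gamma_v(0)$, the set $\{\Lambda_v\ge\gamma_v(0)+d\}$ is an interval. By (11), every sublevel set of $J$ is an interval. Hence $J$ is non-decreasing on $[\bar t,\infty)$.

Lower the rate of one exponential summand of $\ell$ from $r$ to $r_1<r$, and mark the new quantities with the subscript 1. Laplace transforms show that $\ell_1$ has the law of $\ell+Y$. Here $Y$ is independent of $\ell$, equals 0 with probability $r_1/r$, and is otherwise exponential with rate $r_1$. By (4),

$$B_1(t)=\mathbb EB(t+Y),\qquad J_1(t)=\frac{\mathbb E[(BJ)(t+Y)]}{B_1(t)}=\int J\,\mathrm d\pi_t.$$

Here $\pi_t$ is the probability measure on $[t,\infty)$ with

$$\pi_t((u,\infty))=\frac{e^{r_1t}}{B_1(t)}\Big(1-\frac{r_1}r\Big)\int_u^\infty r_1e^{-r_1s}B(s)\,\mathrm ds,\qquad u\ge t.$$

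Since $\rho_1\le r_1/(r_1+\delta)$, we have $B_1'/B_1\le\delta\rho_1/(1-\rho_1)\le r_1$. So $\pi_t$ is stochastically non-decreasing in $t$, and $J_1$ is non-decreasing on $[\bar t,\infty)$. Its smallest minimizer is therefore at most $\bar t$. The constant $d_0$ is unchanged, so Proposition 1 gives $\bar x_1\ge\bar x$. For an Erlang delay, lower the rates one at a time. □

**(Proof of Proposition 5)**

Let $\mathcal P_t\Psi(z)=e^{-\delta t}\mathbb E^z\Psi(Z_t)$ for the uncontrolled dynamics. Put $\mathcal P=\mathbb E\mathcal P_\omega$ and $\mathcal R=\int_0^\infty e^{-\lambda t}\mathcal P_t\,\mathrm dt$. These operators commute, and they preserve the class of bounded functions that are non-increasing in $x$.

Write $\chi_0=\chi_{\{x=0\}}$, $N=\int_0^\infty\mathcal P_t\chi_0\,\mathrm dt$ and $K(i,x)=c(1-x)+d+\Phi(i,1)$. Then

$$\hat\Phi=N+\mathcal P(K-N),\qquad N=\mathcal R\chi_0+\lambda\mathcal RN,\qquad\Phi=\mathcal R\chi_0+\lambda\mathcal R\min\{\Phi,\hat\Phi\}.$$

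Combining these identities gives

$$\Phi-\hat\Phi=\lambda\mathcal R\min\{\Phi-\hat\Phi,0\}+\mathcal P\Theta,\qquad\Theta=\mathcal R\chi_0+\lambda\mathcal RK-K. \tag{21}$$

For fixed $\Theta$, this is a contraction equation for $\Phi-\hat\Phi$. Iterating from zero shows that its solution is non-increasing in $x$ if $\Theta$ is.

Put $r=\lambda+\delta$ and $q_i(y)=\mathbb E^ie^{-r\zeta_y}$, so that $q_i\ge q$ on $[0,1]$. Up to a term depending only on $i$,

$$\Theta(i,x)=\frac{q_i(x)}r+\frac cr\int_0^x\big(\delta+\lambda q_i(y)\big)\,\mathrm dy.$$

Since $\zeta_y-y/S_{\max}$ is non-decreasing, $e^{ry/S_{\max}}q_i(y)$ is non-increasing. Thus $q_i$ is non-increasing and $q_i'\le-rq_i/S_{\max}$ a.e. For $x<x'$ we obtain

$$\Theta(i,x')-\Theta(i,x)\le\int_x^{x'}\Big[\frac{c(\delta+\lambda q_i(y))}{r}-\frac{q_i(y)}{S_{\max}}\Big]\mathrm dy\le0,$$

by (8) and the monotonicity of $u\mapsto u/(\delta+\lambda u)$. Lemma 1 completes the proof. □
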